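\documentclass[12pt,english]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathrm{i}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lb}{\underline{b}}
\newcommand{\ub}{\overline{b}}
\newcommand{\ld}{\underline{d}}
\newcommand{\ud}{\overline{d}}
\newcommand{\us}{\overline{s}}
\newcommand{\uX}{\overline{X}}

\begin{document}

\title[Harmless delay patterns in Cournot models]{Harmless delay patterns in Cournot oligopoly models with tax evasion}
\author{Claude}
\date{Autonomous unpublished manuscript}


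\begin{abstract}
We determine which matrices of constant information delays are harmless for gradient adjustment in a Cournot oligopoly with tax evasion. We consider markets which satisfy Hahn's condition, have convex costs and capacities above monopoly output, and have a convex fine whose curvature obeys an explicit bound. A delay matrix leaves every interior equilibrium of every such market globally asymptotically stable if and only if the delays add up along some ordering of the firms. Up to a resetting of clocks, these are exactly the delays produced by sequential entry. The number of firms and the lengths of the delays are unrestricted, and the result also holds without evasion. For local stability, the bound on the fine can be replaced by one inequality for each firm, which is sharp as a condition on a single firm.
\end{abstract}

\maketitle

\section*{Introduction}

Information lags have been part of the stability theory of Cournot markets since the work of Howroyd and Russell \cite{HR}. Goerke and Runkel \cite{GR} gave each firm a second decision, the revenue it declares to the tax authority, and delayed versions of their duopoly were studied in \cite{BNO,N}. Villafuerte-Segura, Alvarado-Santos and Itz\'a-Ortiz \cite{VAI} found conditions under which the equilibrium of two symmetric firms is locally stable for every value of the delay. Unequal marginal costs were treated in \cite{IVA}, for two firms and hyperbolic demand. The delay in \cite{VAI,IVA} has a particular form. The second firm enters later and sees the first with a lag, while the first sees the second at once.

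One might expect independence of the delay to be limited to very small markets. Hofbauer and So \cite{HS} proved that a linear system is asymptotically stable for all off-diagonal delays only if its matrix is weakly diagonally dominant. With linear demand and constant marginal costs this allows at most three firms. The global results for arbitrary lags in \cite{KJA} rest on a small-gain condition of the same kind. The global convergence theorems for many firms which need no such condition, from Hahn \cite{H} (see the correction in \cite{AL}) to the recent work of Ghosh \cite{Gh}, concern firms that observe each other without lag.

The purpose of this paper is to show that the one-sided delay of \cite{VAI} escapes this obstruction, and that essentially no other delay does. Suppose that firms enter at times $T_1\le\dots\le T_n$, and that each sees an earlier entrant with a lag equal to the gap between their entry times, and a later entrant at once. We call a delay matrix a \emph{chain} if it has this form after the firms' clocks are reset. Along a chain, every solution converges to the equilibrium, for any number of heterogeneous firms and any entry times. The hypotheses are Hahn's condition, convex costs, capacities above monopoly output, and a bound on the curvature of the fine which does not involve the delays. Conversely, every delay matrix which is not a chain destabilizes some market satisfying these hypotheses. It also destabilizes the linear market without evasion, for suitable adjustment speeds, once each position is occupied by enough firms. As far as we know, both directions are new even without tax evasion.

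Our bound on the fine is only sufficient, but some restriction is necessary. For local stability we find the exact condition that a firm must satisfy if it is to be placed anywhere in a chain. A firm which violates it can destabilize the market by entering between two groups of rivals which all satisfy it.

Several of our tools come from elsewhere. The energy identity along a chain is that of a transmission line, used against communication delays by Anderson and Spong \cite{AS}; its mechanical analogue is an oscillator attached to a string \cite{K}. Applying passivity to velocities is an idea of Fox and Shamma \cite{FS}, and our storage function is modelled on theirs and on the potential of \cite{DHZ}. The last step of the classification is Menger's description of metric spaces whose triangles are all degenerate \cite{M}.

The paper has five sections. Section~1 describes the model and collects preliminary results. Section~2 proves local and global stability along a chain. Section~3 proves the converses and ends with the main result, Theorem~\ref{main}. Examples are given in Section~4 and conclusions in Section~5.

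\section{The model}

There are $n\ge2$ firms. Firm $i$ produces $x_i\ge0$ at cost $C_i(x_i)$, declares the revenue $z_i$, and is audited with probability $0<q_i<1$. The inverse demand is $p$, the fine is $F$, the tax rate is $0<\sigma<1$, and we put $\theta=1-\sigma$. When total output is $X$, the expected profit is, as in \cite{GR,VAI},
\[
P_i=(1-q_i\sigma)\,x_ip(X)-C_i(x_i)-(1-q_i)\sigma z_i-q_iF\bigl(x_ip(X)-z_i\bigr).
\]
The marginal gain from concealing the amount $e$ is
\[
u_i(e)=(1-q_i)\sigma-q_iF'(e).
\]
Throughout, $p$, $C_i$ and $F$ are of class $C^2$,
\[
p'<0,\qquad C_i'>0,\qquad C_i''\ge0,\qquad F''>0,
\]
and each $u_i$ has a zero $e_i^*$. The fine is defined on all of $\mathbb R$, like the quadratic fines of \cite{VAI,IVA}, and no sign constraint is imposed on $z_i$.

A \emph{delay matrix} is a matrix $\tau=(\tau_{ij})$ with $\tau_{ij}\ge0$ and $\tau_{ii}=0$. Firm $i$ perceives the total output
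\[
X_i(t)=\sum_{j=1}^n x_j(t-\tau_{ij})
\]
and follows the gradient of its profit with speeds $k_i,l_i>0$:
\begin{equation}\label{model}
\dot x_i=k_i\,f_i(x_i,z_i,X_i),\qquad \dot z_i=-l_i\,u_i\bigl(x_ip(X_i)-z_i\bigr),
\end{equation}
where
\[
f_i(x,z,X)=\bigl(\theta+u_i(xp(X)-z)\bigr)\bigl(p(X)+xp'(X)\bigr)-C_i'(x).
\]
A \emph{market} consists of all these data except $\tau$. The model of \cite{VAI} is the case $n=2$, $\tau_{12}=0$. The model \emph{without evasion} is obtained by deleting $z_i$ and putting $u_i\equiv0$.

\begin{definition}\label{chain}
A delay matrix is a \emph{chain} if there are real numbers $r_i$ and $g_i$ such that
\[
\tau_{ij}=|r_i-r_j|+g_i-g_j\qquad\text{for all }i,j.
\]
Unless stated otherwise, the firms of a chain are numbered so that $r_1\le\dots\le r_n$.
\end{definition}

Sequential entry, $\tau_{ij}=\max(T_i-T_j,0)$, is the chain with $r_i=g_i=T_i/2$. The numbers $g_i$ only set the clocks, since the functions $x_i(t+g_i)$, $z_i(t+g_i)$ satisfy (\ref{model}) with the delays $|r_i-r_j|$. Equivalently, $\tau$ is a chain when the firms can be ordered so that $\tau_{ik}=\tau_{ij}+\tau_{jk}$ whenever $j$ lies between $i$ and $k$. To recover $r$ and $g$ from this property, let $r_{i+1}-r_i$ and $g_{i+1}-g_i$ be half the sum and half the difference of $\tau_{i+1,i}$ and $\tau_{i,i+1}$.

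The next lemma contains all that we need about chains.

\begin{lemma}\label{energy}
Let $\tau$ be a chain.
\begin{enumerate}
\item[(a)] If $\re\lambda\ge0$, $\xi\in\mathbb C^n$ and $\Xi_i=\sum_je^{-\lambda|r_i-r_j|}\xi_j$, then
\[
2\re\sum_i\overline{\xi_i}\,\Xi_i\ge|\Xi_1|^2+|\Xi_n|^2 .
\]
\item[(b)] If $v_1,\dots,v_n$ are bounded measurable real functions on $\mathbb R$ and $V_i(t)=\sum_jv_j(t-\tau_{ij})$, then $\sum_i\int_{t_0}^Tv_iV_i\,dt$ is bounded below for $T\ge t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A_i$ and $B_i$ be the parts of the sum $\Xi_i$ with $j\le i$ and with $j\ge i$. Then $\Xi_i=A_i+B_i-\xi_i$, and so
\begin{equation}\label{wave}
2\re\bigl(\overline{\xi_i}\,\Xi_i\bigr)=|A_i|^2-|A_i-\xi_i|^2+|B_i|^2-|B_i-\xi_i|^2 .
\end{equation}
We have $A_1=\xi_1$ and $|A_i-\xi_i|=|e^{-\lambda(r_i-r_{i-1})}A_{i-1}|\le|A_{i-1}|$. Likewise $B_n=\xi_n$ and $|B_i-\xi_i|\le|B_{i+1}|$. Hence the sum of (\ref{wave}) over $i$ is at least $|A_n|^2+|B_1|^2=|\Xi_n|^2+|\Xi_1|^2$.

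(b) Translating a bounded integrand by a fixed time changes its integral over $[t_0,T]$ by an amount bounded in $T$. We may therefore reset the clocks and assume that all $g_i=0$. Split $V_i$ into $A_i$ and $B_i$ as before. Identity (\ref{wave}) holds at each time, with $v_i,V_i$ in place of $\xi_i,\Xi_i$. Now $A_i-v_i$ is a translate of $A_{i-1}$, and $B_i-v_i$ is a translate of $B_{i+1}$. Thus
\[
2\sum_i\int_{t_0}^Tv_iV_i\,dt=\int_{t_0}^T(A_n^2+B_1^2)\,dt+O(1).\qedhere
\]
\end{proof}

An \emph{interior equilibrium} is a constant solution of (\ref{model}) with all $x_i^*>0$. It does not depend on $\tau$. Evaluating all functions there, we write
\begin{gather*}
m_i=p+x_i^*p',\qquad s_i=-x_i^*p',\qquad h_i=q_iF''(e_i^*),\\
b_i=-\theta\,(p'+x_i^*p''),\qquad d_i=C_i''-\theta p'.
\end{gather*}
Since $\theta m_i=C_i'$, the numbers $m_i,s_i,h_i,d_i$ and $p=m_i+s_i$ are positive.

We denote the imaginary unit by $\I$, the open right half-plane by $\Cp$, and the matrix $(e^{-\lambda\tau_{ij}})$ by $E(\lambda)$. We use the principle of linearized stability \cite[Chapter~VII]{D}: an equilibrium is locally exponentially stable if no characteristic root has $\re\lambda\ge0$, and it is unstable if some root lies in $\Cp$. We also make repeated use of Hurwitz's theorem, by which an isolated zero of a holomorphic function persists under small locally uniform perturbations.

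\begin{proposition}\label{char}
A number $\lambda$ with $\re\lambda\ge0$ is a characteristic root at an interior equilibrium if and only if $\det\bigl(I+\diag(G_i(\lambda))E(\lambda)\bigr)=0$, where
\[
G_i(\lambda)=\frac{k_i\bigl(b_i(\lambda+l_ih_i)-h_im_is_i\lambda\bigr)}{\Pi_i(\lambda)},\quad
\Pi_i(\lambda)=(\lambda+k_id_i)(\lambda+l_ih_i)+k_ih_im_ip\,\lambda .
\]
\end{proposition}

\begin{proof}
Let $\xi_ie^{\lambda t}$ and $\zeta_ie^{\lambda t}$ be the deviations of $x_i$ and $z_i$. Put $\Xi=E(\lambda)\xi$ and $\varepsilon_i=p\xi_i-s_i\Xi_i-\zeta_i$. The linearized equations are
\[
\lambda\xi_i=-k_i(d_i\xi_i+b_i\Xi_i+h_im_i\varepsilon_i),\qquad \lambda\zeta_i=l_ih_i\varepsilon_i .
\]
The second is equivalent to $(\lambda+l_ih_i)\varepsilon_i=\lambda(p\xi_i-s_i\Xi_i)$, which determines $\zeta$ from $\xi$. The quadratic $\Pi_i$ has positive coefficients, so it has no zero with $\re\lambda\ge0$. The first equation therefore becomes $\xi_i=-G_i(\lambda)\Xi_i$.
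\end{proof}

\begin{definition}
Firm $i$ is \emph{passive} at an interior equilibrium if
\begin{equation}\label{passive}
\Gamma_i:=k_i\,(b_i-h_im_is_i)(d_i+h_im_ip)-l_i\,h_i^2m_is_i\ge0 .
\end{equation}
\end{definition}

Note that $b_i-h_im_is_i=-\partial^2P_i/\partial x_i\partial x_j$ for $j\ne i$. So (\ref{passive}) asks that outputs remain strategic substitutes when the declaration is held fixed, and that the declaration not be revised too quickly in comparison with output.

\begin{lemma}\label{G}
\begin{enumerate}
\item[(a)] If firm $i$ is passive, then $\re G_i(\lambda)>0$ for $\re\lambda\ge0$.
\item[(b)] If it is not passive, then $\re G_i(\I\omega)<0$ for all large real $\omega$.
\item[(c)] If $b_i\ge0$, then $\re G_i(\lambda)>-s_i/p$ for $\re\lambda\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index. Multiplying out gives
\[
|\Pi(\I\omega)|^2\re G(\I\omega)=k\bigl(kbd\,l^2h^2+\Gamma\omega^2\bigr),
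\]
which proves (b). If $\Gamma\ge0$, then $b>0$, so $\re G>0$ on the imaginary axis. Since $G$ vanishes at infinity, the minimum principle gives (a). For (c), write
\[
G(\lambda)+\frac sp=\frac{kb+(s/p)(\lambda+kd)}{\lambda+kd+khmp\,\lambda/(\lambda+lh)} .
\]
For $\lambda$ in the closed first quadrant, the numerator and the denominator both have argument in $[0,\pi/2)$. Their quotient thus has positive real part. The fourth quadrant follows by conjugation.
\end{proof}

\section{Stability along a chain}

\subsection{Local stability}
The first and the last firm of a chain need less than passivity. The conclusion also tolerates errors in the delays, of a size that does not depend on how long the delays are.

\begin{theorem}\label{local}
Consider an interior equilibrium at which the firms $2,\dots,n-1$ are passive, and each of the firms $1$ and $n$ either is passive or satisfies
\begin{equation}\label{ends}
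p'+x_i^*p''\le0\quad\text{and}\quad p+2x_i^*p'\ge0 .
\end{equation}
Then the equilibrium is locally exponentially stable for every chain with $r_1\le\dots\le r_n$. Moreover, there is $\epsilon>0$, independent of the chain, such that the same holds for every delay matrix whose entries are within $\epsilon$ of those of such a chain.
\end{theorem}

\begin{proof}
For $\re\lambda\ge0$ the entries of $E(\lambda)$ have modulus at most $1$, and $G_i(\lambda)\to0$ at infinity. Hence all roots with $\re\lambda\ge0$ lie in a compact half-disc which does not depend on $\tau$. Condition (\ref{ends}) says that $b_i\ge0$ and $s_i/p\le1/2$. By Lemma~\ref{G} there is $c>0$ such that, on this half-disc, $\re G_i\ge c$ for $1<i<n$ and $\re G_i\ge c-\frac12$ for $i=1,n$.

Let $\tau_{ij}=|r_i-r_j|+g_i-g_j+\epsilon_{ij}$ with $|\epsilon_{ij}|\le\epsilon$, and suppose that $\lambda$ is a root in the half-disc. Conjugating $E(\lambda)$ by $\diag(e^{\lambda g_i})$, we find $\xi\ne0$ with
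\[
\xi_i=-G_i(\lambda)Y_i,\qquad Y_i=\sum_je^{-\lambda(|r_i-r_j|+\epsilon_{ij})}\xi_j .
\]
Normalize so that $\sum|Y_i|^2=1$. Then $\xi$ is bounded, and $Y$ differs by $O(\epsilon)$ from the vector $\Xi$ of Lemma~\ref{energy}(a), with constants independent of the chain. That lemma gives
\[
-\sum_i\re G_i(\lambda)\,|Y_i|^2=\re\sum_i\overline{\xi_i}\,Y_i\ge\tfrac12\bigl(|Y_1|^2+|Y_n|^2\bigr)-O(\epsilon).
\]
Thus $c\le O(\epsilon)$, which is false for small $\epsilon$.
\end{proof}

The inequalities (\ref{ends}) are those of \cite[Corollary~1.4]{VAI}. For $n=2$ we recover the stability result of \cite{VAI} under those inequalities, with no symmetry assumption.

\subsection{Global stability}
For a global statement we must say what happens at the boundary. Give firm $i$ a capacity $K_i>0$, and let $p$ be defined on $[0,\uX]$, where $\uX\ge\sum K_i$. We modify (\ref{model}) in the usual way: $\dot x_i=0$ when $x_i=0$ and $f_i<0$, and when $x_i=K_i$ and $f_i>0$. Solutions are absolutely continuous for $t\ge0$ and satisfy the equations almost everywhere. The initial data are any continuous history of outputs in $\prod[0,K_i]$ and any declarations. Reflection at the ends of an interval is a Lipschitz map on continuous paths, so Picard iteration gives a unique solution. It exists for all time because the declarations stay bounded, as we shall see.

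Put
\[
\Omega_i=\{(x,X):0\le x\le K_i,\ x\le X\le\uX\},\qquad
f_i^0(x,X)=\theta\bigl(p(X)+xp'(X)\bigr)-C_i'(x).
\]
An \emph{equilibrium} is now a constant solution of the modified system, and some of its outputs may be zero.

\begin{definition}
A market is \emph{regular} if, for each $i$,
\[
p'(X)+xp''(X)<0\ \text{ on }\Omega_i\qquad\text{and}\qquad \nu_i:=-f_i^0(K_i,K_i)>0 .
\]
\end{definition}

The first inequality is Hahn's condition \cite{H}. The second says that capacity exceeds the firm's monopoly output. For a firm in a regular market, whose index we omit, choose positive constants such that on $\Omega$
\begin{gather*}
\lb\le-\theta(p'+xp'')\le\ub,\qquad \ld\le C''-\theta p'\le\ud,\\
|p|\le M,\qquad|p+xp'|\le M,\qquad|xp'|\le\us .
\end{gather*}
Then define
\[
\eta=\max_{|e-e^*|\le3KM}qF''(e),\qquad
\Lambda=M+\us\Bigl(1+\frac{\ud+\eta l/k}{\lb}\Bigr).
\]

\begin{definition}
The fine is \emph{mild} if, for each firm, the constants can be chosen so that
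\begin{equation}\label{mild}
12\,\eta KM\le\theta,\qquad 3\,\eta KM^2<\nu,\qquad 12\,\eta M\Lambda\,\ub<\lb\,\ld .
\end{equation}
\end{definition}

These inequalities involve only the demand on $[0,\uX]$, the tax and the fine, and the data of one firm. They hold whenever $\eta$ is small enough. Since $\Lambda$ is at least each of $M$, $\us\,\ud/\lb$ and $\us\eta l/(k\lb)$, the third implies
\begin{equation}\label{conseq}
\eta M^2\le\ld/12,\qquad \eta M\us\le\lb/12,\qquad l\eta^2M\us\le k\,\lb\,\ld/12 .
\end{equation}
In particular, at an interior equilibrium $\Gamma\ge\frac{11}{12}k\,\lb\,\ld-\frac1{12}k\,\lb\,\ld>0$, so every firm is passive.

The following proposition is a nonlinear form of passivity. It holds for every delay matrix.

\begin{proposition}\label{dissip}
Consider a solution of a regular market with a mild fine. The solution and its derivative are bounded on $t>0$. There are constants $t_0>\max\tau_{ij}$ and $c,c'>0$ such that, for all $i$ and all $T\ge t_0$,
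\[
\int_{t_0}^T\dot x_i\dot X_i\,dt\le c'-c\int_{t_0}^T\dot x_i^2\,dt,
\qquad
\int_{t_0}^T\dot z_i^2\,dt\le c'+4\Lambda_i^2\int_{t_0}^T\dot x_i^2\,dt .
\]
\end{proposition}

\begin{proof}
We fix a firm, omit its index, and write $e=xp(X)-z$.

\emph{Step 1: an absorbing region.} We have $|xp(X)|\le KM$. If $z+e^*\ge2KM$, then $\dot z\le-l\,u(e^*-KM)<0$. If $z+e^*\le-2KM$, then $\dot z\ge-l\,u(e^*+KM)>0$. So the solution and its derivative are bounded, and after a finite time $|z+e^*|\le2KM$.

For such $z$ and any $(x,X)\in\Omega$, we have $|e-e^*|\le3KM$ and $|u(e)|\le3\eta KM\le\theta/4$. Since $f=f^0+u\cdot(p+xp')$, we get $f(K,z,X)\le-\nu+3\eta KM^2<0$. Thus there is $t_0>\max\tau_{ij}$, common to all firms, after which $\dot x=kf$ unless $x=0$ and $f<0$. The function $X(t)$ is Lipschitz for $t\ge t_0$.

With $m=p+xp'$, $s=-xp'$ and $h=qF''(e)$, the partial derivatives of $f(x,z,X)$ are
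\[
f_X=(\theta+u)(p'+xp'')+hms,\qquad f_x=(\theta+u)p'-C''-hmp,\qquad f_z=hm .
\]
By (\ref{conseq}), in the absorbing region
\begin{equation}\label{bounds}
\tfrac12\lb\le-f_X\le\tfrac32\ub,\qquad -f_x\ge\tfrac12\ld,\qquad|f_z|\le\eta M .
\end{equation}

\emph{Step 2: a storage function for output.} Extend $f$ to all real values of its last argument by
\[
f(x,z,Y)=f(x,z,\hat Y)-\tfrac12\lb\,(Y-\hat Y),
\]
where $\hat Y$ is the point of $[x,\uX]$ nearest to $Y$. The bounds (\ref{bounds}) continue to hold for $Y\ne x,\uX$. Indeed, for $Y<x$ the derivative in $x$ is $f_x+f_X+\frac12\lb\le f_x$, evaluated at $(x,z,x)$, and the other cases are immediate. So $f(x,z,\cdot)$ has a unique zero $\chi(x,z)$, which is a Lipschitz function. Define
\[
S(x,z,X)=k\int_X^{\chi(x,z)}f(x,z,Y)\,dY .
\]
Then $S\ge0$, and $S=0$ where $f=0$. Because the integrand vanishes at the upper limit, $S$ is of class $C^1$, with
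\[
S_X=-kf,\qquad S_x=k\int_X^\chi f_x\,dY,\qquad S_z=k\int_X^\chi f_z\,dY .
\]
The numbers $f$ and $\chi-X$ have the same sign, and $\frac12\lb\,|\chi-X|\le|f|\le\frac32\ub\,|\chi-X|$. While $x>0$ we have $\dot x=kf$, and therefore, almost everywhere,
\begin{equation}\label{Sdot}
\dot x\dot X=-\dot S+S_x\dot x+S_z\dot z\le-\dot S-\frac{\ld}{3\ub}\,\dot x^2+\frac{2\eta M}{\lb}\,|\dot x\dot z| .
\end{equation}

We integrate (\ref{Sdot}) over each component of the open set $\{t\in(t_0,T):x(t)>0\}$. At a left endpoint $t_1>t_0$ we have $x(t_1)=0$, and we claim that $f=0$ there. If $f>0$, then $x$ is strictly increasing just before $t_1$, which is impossible. If $f<0$, then $x$ stays at zero just after $t_1$, which is also impossible. Hence $S=0$ at every such endpoint. On the set where $x=0$ we have $\dot x=0$ almost everywhere. Adding up,
\begin{equation}\label{step2}
\int_{t_0}^T\dot x\dot X\le S|_{t=t_0}-\frac{\ld}{3\ub}\int_{t_0}^T\dot x^2+\frac{2\eta M}{\lb}\int_{t_0}^T|\dot x\dot z| .
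\end{equation}

\emph{Step 3: the declaration.} Let $\chi^0(x)$ be the point of $[x,\uX]$ at which $|f^0(x,\cdot)|$ is smallest. Then $|X-\chi^0(x)|\le|f^0(x,X)|/\lb$ on $\Omega$. The function $\chi^0$ is continuous and has at most three pieces: it equals $\uX$, or it solves $f^0=0$, or it equals $x$. Its slope is thus at most $1+\ud/\lb$ in absolute value. Hence $R(x)=xp(\chi^0(x))$ has the Lipschitz constant $L=M+\us(1+\ud/\lb)$. Put $L'=\us\eta l/(k\lb)$, so that $\Lambda=L+L'$.

Let $e^0=R(x)-z$, $w=l\,u(e)=-\dot z$ and $w^0=l\,u(e^0)$. When $x>0$, (\ref{conseq}) gives
\[
|w-w^0|\le l\eta\us\,|X-\chi^0(x)|\le\frac{l\eta\us}{\lb}\bigl(|f|+M|u(e)|\bigr)\le L'|\dot x|+\tfrac14|w| .
\]
When $x=0$ we have $e=e^0$, so the final bound holds as well. The function $\Phi(e)=-l\int_{e^*}^eu$ is nonnegative, and almost everywhere
\begin{align*}
\frac{d}{dt}\Phi(e^0)&\le-w^0w+L\,|w^0\dot x|
\le-\tfrac34w^2+\bigl(L'+\tfrac54L\bigr)|w\dot x|+LL'\dot x^2\\
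&\le-\tfrac14w^2+\Bigl(\tfrac12\bigl(L'+\tfrac54L\bigr)^2+LL'\Bigr)\dot x^2
\le-\tfrac14\dot z^2+\Lambda^2\dot x^2 .
\end{align*}
Integration gives the second inequality of the proposition. Since $|\dot x\dot z|\le\Lambda\dot x^2+\dot z^2/(4\Lambda)$, it follows that $\int|\dot x\dot z|\le2\Lambda\int\dot x^2+O(1)$. Inserting this in (\ref{step2}) gives the first inequality, because $\ld/(3\ub)-4\eta M\Lambda/\lb>0$ by (\ref{mild}).
\end{proof}

\begin{theorem}\label{global}
A regular market with a mild fine has a unique equilibrium. If the delay matrix is a chain, every solution converges to it. If in addition the equilibrium is interior, it is globally asymptotically stable.
\end{theorem}

\begin{proof}
Let $\tau$ be a chain. Apply Lemma~\ref{energy}(b) to $v_j=\dot x_j$, extended by zero to $t<0$. It shows that $\sum_i\int_{t_0}^T\dot x_i\dot X_i$ is bounded below. By Proposition~\ref{dissip}, all $\dot x_i$ and $\dot z_i$ are then square integrable.

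Let $(x^*,z^*)$ be the limit of the solution along a sequence $t_j\to\infty$, and put $X^*=\sum x_i^*$. By the Cauchy--Schwarz inequality, the solution approaches $(x^*,z^*)$ uniformly on the intervals $[t_j-\max\tau_{ik},\,t_j+1]$. On $[t_j,t_j+1]$ no coordinate can move in one direction at a rate bounded away from zero. Hence
\begin{equation}\label{equil}
x_i^*p(X^*)-z_i^*=e_i^*,\qquad f_i^0(x_i^*,X^*)\le0,\ \text{ with equality if }x_i^*>0 .
\end{equation}
Since $f_i^0<0$ at capacity, these are exactly the conditions for an equilibrium. In particular an equilibrium exists.

Suppose that $x$ and $x'$ are two equilibrium output vectors, with totals $X\le X'$. If $x_i'>x_i$ for some $i$, then
\[
0=f_i^0(x_i',X')<f_i^0(x_i,X')\le f_i^0(x_i,X)\le0,
\]
a contradiction. So $x_i'\le x_i$ for all $i$, and $X\le X'$ forces $x=x'$. The bounded solution thus has only one limit point, and it converges. At an interior equilibrium all firms are passive, so Theorem~\ref{local} supplies the local stability.
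\end{proof}

\begin{remark}\label{noevasion}
Theorems~\ref{local} and \ref{global} hold without evasion. In that case $G_i=k_ib_i/(\lambda+k_id_i)$, and passivity is to be read as $b_i>0$. In Proposition~\ref{dissip} one takes $\eta=0$ and omits Step~3, so regularity is the only hypothesis.
\end{remark}

\section{Necessity of the conditions}

\subsection{A firm which is not passive}
We first show that (\ref{passive}) cannot be replaced by any weaker condition on the single firm.

\begin{theorem}\label{sharp}
Suppose that firm $i$ is not passive at an interior equilibrium. Keep this firm, the demand, the tax rate and the fine. Then there are $N$ and $T>0$, and $2N$ identical firms to replace its rivals, with the following properties.
\begin{enumerate}
\item[(a)] The new market has an interior equilibrium with the same price and the same decisions of firm $i$, at which all the new firms are passive.
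\item[(b)] This equilibrium is unstable when $N$ rivals enter at time $0$, firm $i$ at time $T$, and the other $N$ rivals at time $2T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X^*$ be the total output and put $y=(X^*-x_i^*)/(2N)$. Give each new firm the constant marginal cost $\theta(p(X^*)+yp'(X^*))$, which is positive for large $N$, and the audit probability and speeds of firm $i$. The outputs $y$ and $x_i^*$, with the corresponding declarations, form an equilibrium. As $N\to\infty$, the coefficients of a new firm satisfy $s\to0$ and $b\to-\theta p'>0$. Hence it is passive for large $N$. Its function $G^{(N)}$ converges, locally uniformly on $\Cp$, to a function without zeros.

After resetting clocks, the three groups have positions $0$, $T/2$ and $T$. We look for a characteristic vector in which all rivals have the same component $\xi_0$. With $w=e^{-\lambda T/2}$, the equations are
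\[
\xi_0+G^{(N)}\bigl(N(1+w^2)\xi_0+w\xi_i\bigr)=0,\qquad \xi_i+G_i\,(\xi_i+2Nw\xi_0)=0 .
\]
Their determinant, divided by $NG^{(N)}$, converges locally uniformly on $\Cp$ to
\begin{equation}\label{cavity}
1+G_i(\lambda)+e^{-\lambda T}\bigl(1-G_i(\lambda)\bigr).
\end{equation}
By Hurwitz's theorem, it is enough to find $T$ for which (\ref{cavity}) has an isolated zero in $\Cp$.

By Lemma~\ref{G}(b), we can fix $\omega>0$ such that $a=G_i(\I\omega)$ satisfies $\re a<0$ and $|a|<1$. Let $T\to\infty$ through multiples of $2\pi/\omega$, and put $\lambda=\I\omega+\mu/T$. Then (\ref{cavity}) converges, locally uniformly in $\mu$, to $1+a+e^{-\mu}(1-a)$. This function has a zero with $\re\mu>0$, because $0<|1+a|<|1-a|$. A second application of Hurwitz's theorem completes the proof.
\end{proof}

\subsection{Delays which are not a chain}
Here the instability is present already without evasion. For $\delta>0$ and $\kappa_i>0$, put
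\[
\Psi(\lambda)=\det\bigl(\diag(\delta+\lambda/\kappa_i)+E(\lambda)\bigr).
\]
Its zeros are the characteristic roots of a market without evasion in which $d_i=\delta b_i$ and $k_ib_i=\kappa_i$.

\begin{definition}
A delay matrix is \emph{resonant} if, for every sufficiently small $\delta>0$, there are $\kappa_1,\dots,\kappa_n>0$ such that $\Psi$ has a zero in $\Cp$.
\end{definition}

\begin{lemma}\label{tools}
\begin{enumerate}
\item[(a)] A delay matrix with a resonant principal submatrix is resonant.
\item[(b)] Let $\delta>0$ and $y_i\ge0$. If $\det\bigl(\diag(\delta+\I y_i)+E(\lambda)\bigr)$ has an isolated zero in $\Cp$, then so does $\Psi$, for the same $\delta$ and suitable $\kappa_i$.
\item[(c)] If $\det\bigl(\diag(\I y_i)+E(\lambda)\bigr)$ has an isolated zero in $\Cp$ for some $y_i\ge0$, then $\tau$ is resonant.
\item[(d)] Let $H$ be holomorphic on $\Cp$ and near $0$, and real on the real axis. Suppose that $H(0)=0$, $H''(0)>0$, and $H(\lambda)\to1$ as $\lambda\to+\infty$. Then $H(\lambda_0)=-\I y$ for some $\lambda_0\in\Cp$ and some $y\ge0$.
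\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each index $j$ outside the submatrix, multiply row $j$ by $\kappa_j$ and let $\kappa_j\to0$. The determinant converges to a power of $\lambda$ times the function $\Psi$ of the submatrix. Apply Hurwitz's theorem.

(b) By Hurwitz's theorem we may assume that all $y_i>0$. By Dirichlet's simultaneous approximation theorem, there is a sequence of frequencies $\omega\to+\infty$ along which $e^{-\I\omega\tau_{ij}}\to1$ for all $i,j$. Take $\kappa_i=\omega/y_i$. Then $\Psi(\lambda+\I\omega)$ converges locally uniformly to the given determinant, and Hurwitz's theorem applies again.

(c) The zero persists for all small $\delta>0$, so (b) applies.

(d) For small real $\omega\neq0$ we have $\re H(\I\omega)=-\frac12H''(0)\omega^2+O(\omega^4)<0$. So $\re H$ takes both signs on the connected set $\Cp$, and it vanishes at some $\lambda_0\in\Cp$. Replace $\lambda_0$ by its conjugate if necessary.
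\end{proof}

The main work concerns three firms.

\begin{proposition}\label{three}
Let $\tau$ be a $3\times3$ delay matrix which is not resonant. Then
\[
\tau_{12}+\tau_{23}+\tau_{31}=\tau_{21}+\tau_{32}+\tau_{13},
\]
and the largest of the three round trips $\tau_{ij}+\tau_{ji}$ is the sum of the other two.
\end{proposition}

\begin{proof}
Number the firms so that
\[
\alpha=\tau_{13}+\tau_{31}\ \le\ \beta=\tau_{23}+\tau_{32}\ \le\ \gamma=\tau_{12}+\tau_{21}.
\]
Put $\Sigma=(\alpha+\beta+\gamma)/2$ and $\rho=(\alpha+\beta-\gamma)/2$. The two cyclic sums in the statement add up to $2\Sigma$, so we may write them as $\Sigma\pm\phi$. We must show that $\tau$ is resonant unless $\phi=\rho=0$.

Let $J(\zeta)=\zeta_1\zeta_2+\zeta_1\zeta_3+\zeta_2\zeta_3$. Expanding $\mathcal D(\zeta,\lambda)=\det(\diag(\zeta_i)+E(\lambda))$ gives
\begin{equation}\label{det3}
\mathcal D=\zeta_1\zeta_2\zeta_3+J(\zeta)+\zeta_1(1-e^{-\beta\lambda})+\zeta_2(1-e^{-\alpha\lambda})+\zeta_3(1-e^{-\gamma\lambda})+D(\lambda),
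\end{equation}
where
\begin{align*}
D(\lambda)=\det E(\lambda)&=1-e^{-\alpha\lambda}-e^{-\beta\lambda}-e^{-\gamma\lambda}+2e^{-\Sigma\lambda}\cosh\phi\lambda\\
&=(1-e^{-\alpha\lambda})(1-e^{-\beta\lambda})+2e^{-\Sigma\lambda}(\cosh\phi\lambda-\cosh\rho\lambda).
\end{align*}
The last form uses $\alpha+\beta=\Sigma+\rho$ and $\gamma=\Sigma-\rho$. It shows that
\[
D(\lambda)=\Delta\lambda^2+O(\lambda^3),\qquad\Delta=\alpha\beta+\phi^2-\rho^2 .
\]
Consequently, locally uniformly in $\mu$,
\begin{equation}\label{scaling}
\lim_{\epsilon\to0^+}\epsilon^{-2}\,\mathcal D(\epsilon\zeta,\epsilon\mu)=J(\zeta)+(\beta\zeta_1+\alpha\zeta_2+\gamma\zeta_3)\mu+\Delta\mu^2 .
\end{equation}
Suppose that some $y\in[0,\infty)^3$ satisfies
\begin{equation}\label{disc}
(\beta y_1+\alpha y_2+\gamma y_3)^2<4\Delta\,J(y).
\end{equation}
With $\zeta=\I y$ and $\mu=\I\mu'$, the limit (\ref{scaling}) is a real quadratic in $\mu'$ with two conjugate nonreal roots. One of them has $\re\mu>0$. By Hurwitz's theorem and Lemma~\ref{tools}(c), inequality (\ref{disc}) therefore implies resonance. We now distinguish six cases.

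\emph{Case 1: $\phi^2>\rho^2$.} Here $\Delta>\alpha\beta$. Choose $y_1>\alpha$ and $y_2>\beta$ with $y_1y_2<\Delta$, and $y_3=0$. Then $(\beta y_1+\alpha y_2)^2\le4(y_1y_2)^2<4\Delta y_1y_2$, which is (\ref{disc}).

\emph{Case 2: $\rho>0$ and $\phi\ne0$.} Take $y=(\Sigma-\beta,\Sigma-\alpha,\Sigma-\gamma)$, whose entries are at least $\rho$. Then $\beta y_1+\alpha y_2+\gamma y_3=2J(y)$ and $J(y)=\alpha\beta-\rho^2$. So $\Delta=J(y)+\phi^2>J(y)>0$, and (\ref{disc}) holds.

\emph{Case 3: $\rho>0$ and $\phi=0$.} Now $0<\alpha,\beta,\gamma<\Sigma$ and
\[
D(\lambda)=1-e^{-\alpha\lambda}-e^{-\beta\lambda}-e^{-\gamma\lambda}+2e^{-\Sigma\lambda}.
\]
By Lemma~\ref{tools}(c) with $y=0$, it suffices to show that $D$ has a zero in $\Cp$. Suppose that it has none, and fix $\epsilon>0$ with $2e^{-\Sigma\epsilon}>1$.

We claim that $|D|$ is bounded away from zero on $\re\lambda\ge\epsilon$. Otherwise $D(\lambda_j)\to0$ along a sequence in that half-plane. The real parts are bounded, since $D\to1$ as $\re\lambda\to\infty$. Along a subsequence, $\re\lambda_j\to a\ge\epsilon$, and $D(\lambda+\I\im\lambda_j)$ converges locally uniformly to an exponential polynomial which has constant term $1$ and vanishes at $a$. Hurwitz's theorem then gives zeros of $D$ in $\Cp$, which proves the claim.

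It follows that $e^{-\Sigma\lambda}D(\epsilon-\lambda)/D(\epsilon+\lambda)$ is bounded and holomorphic on $\re\lambda\ge0$. It has modulus $1$ on the imaginary axis, so by the Phragm\'en--Lindel\"of principle its modulus is at most $1$. But it tends to $2e^{-\Sigma\epsilon}>1$ as $\lambda\to+\infty$, a contradiction.

Apart from $\phi=\rho=0$, there remains only the range $\rho<0$, $\phi^2\le\rho^2$. We assume this in the last three cases. In particular $\gamma>0$.

\emph{Case 4: $\alpha>0$.} Put $H(\lambda)=D(\lambda)/(1-e^{-\gamma\lambda})$. Since $\Sigma-|\phi|\ge\alpha+\beta>0$, we have $H(\lambda)\to1$ as $\lambda\to+\infty$. The second formula for $D$ gives
\[
H(\lambda)=\frac{2e^{-\rho\lambda}\sinh\frac{\alpha\lambda}2\sinh\frac{\beta\lambda}2+e^{-(\alpha+\beta)\lambda/2}(\cosh\phi\lambda-\cosh\rho\lambda)}{\sinh\frac{\gamma\lambda}2},
\]
and hence
\[
\gamma H(\lambda)=\Delta\lambda+\Bigl(\alpha\beta|\rho|+\tfrac12(\alpha+\beta)(\rho^2-\phi^2)\Bigr)\lambda^2+O(\lambda^3).
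\]
Thus $H''(0)>0$, and Lemma~\ref{tools}(d) gives $H(\lambda_0)=-\I y_3$ with $\lambda_0\in\Cp$ and $y_3\ge0$. By (\ref{det3}), the function
\[
\mathcal D\bigl((0,0,\I y_3),\lambda\bigr)=(1-e^{-\gamma\lambda})\bigl(H(\lambda)+\I y_3\bigr)
\]
has an isolated zero at $\lambda_0$. Lemma~\ref{tools}(c) applies.

\emph{Case 5: $\alpha=0$ and $\phi^2<\rho^2$.} Here $\Delta<0$, so $D(\lambda_0)<0$ for some small real $\lambda_0>0$. For small $\delta$ and large $\kappa_i$ we get $\Psi(\lambda_0)<0$. Since $\Psi(\lambda)\to+\infty$ as $\lambda\to+\infty$, there is a positive real zero.

\emph{Case 6: $\alpha=0$ and $\phi^2=\rho^2$.} Here $\Delta=0$ and $\beta<\gamma$. Take $\zeta=(1+\I,\,1+\I y,\,1)$. The limit (\ref{scaling}) has degree one in $\mu$, and as $y\to\infty$ its root satisfies
\[
\mu=-\I y\,\frac{2+\I}{\beta+\gamma+\I\beta}+O(1),\qquad
\re\mu=\frac{(\gamma-\beta)\,y}{(\beta+\gamma)^2+\beta^2}+O(1).
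\]
Fix $y>0$ so that $\re\mu>0$. By (\ref{scaling}) with $\epsilon=\delta$, the function $\mathcal D(\delta\zeta,\lambda)$ has an isolated zero in $\Cp$ for every small $\delta$. All entries of $\delta\zeta$ have real part $\delta$, so Lemma~\ref{tools}(b) applies.
\end{proof}

\begin{proposition}\label{resonant}
Every delay matrix which is not a chain is resonant.
\end{proposition}

\begin{proof}
Suppose that $\tau$ is not resonant. By Lemma~\ref{tools}(a), Proposition~\ref{three} applies to every three firms. Its first conclusion gives $(\tau_{ij}-\tau_{ji})/2=g_i-g_j$, where $g_i=(\tau_{i1}-\tau_{1i})/2$. Thus $\tau_{ij}=\ell_{ij}+g_i-g_j$ with $\ell_{ij}=(\tau_{ij}+\tau_{ji})/2$. By its second conclusion, in each triple the largest $\ell$ is the sum of the other two.

Renumber so that $\ell_{12}$ is the largest of all the $\ell_{ij}$, and put $r_i=\ell_{1i}$. Then $\ell_{2i}=\ell_{12}-r_i$ for every $i$. We claim that $\ell_{ij}=|r_i-r_j|$ for all $i,j$, so that $\tau$ is a chain.

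If this fails for some $i,j$, then $1,2,i,j$ are distinct. The triple $\{1,i,j\}$ gives $\ell_{ij}=r_i+r_j$ with $r_i,r_j>0$. The triple $\{2,i,j\}$ gives $\ell_{ij}=2\ell_{12}-r_i-r_j$. Hence
\[
\ell_{1i}=\ell_{2j}=r_i,\qquad\ell_{1j}=\ell_{2i}=r_j,\qquad\ell_{12}=\ell_{ij}=r_i+r_j .
\]
This is Menger's pseudo-linear quadruple \cite{M}. On these four firms, taken in the order $1,i,j,2$, the matrix $E(\lambda)$ is diagonally similar to the matrix with entries $e^{-\lambda\ell}$. The latter has the eigenvector $(1,-1,-1,1)$, with eigenvalue
\[
H(\lambda)=(1-e^{-r_i\lambda})(1-e^{-r_j\lambda}).
\]
By Lemma~\ref{tools}(d), $H(\lambda_0)=-\I y$ for some $\lambda_0\in\Cp$ and $y\ge0$. So the $4\times4$ determinant $\det(\I yI+E(\lambda))$ vanishes at $\lambda_0$. The zero is isolated, because the determinant tends to $(1+\I y)^4$ as $\lambda\to+\infty$. By parts (c) and (a) of Lemma~\ref{tools}, $\tau$ is resonant, a contradiction.
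\end{proof}

Given an $n\times n$ delay matrix $\tau$, its \emph{$N$-fold linear market} has $N$ firms at each of $n$ positions. The inverse demand is $a-X$, all firms have the same constant marginal cost, smaller than $\theta a$, and there is no evasion. A firm at position $i$ sees a firm at position $j$ with delay $\tau_{ij}$. We can now state the main result.

\begin{theorem}\label{main}
For an $n\times n$ delay matrix $\tau$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\tau$ is a chain.
\item[(b)] With the delays $\tau$, every interior equilibrium of every regular market with a mild fine is globally asymptotically stable.
\item[(c)] With the delays $\tau$, every interior equilibrium at which all firms are passive is locally stable.
\item[(d)] The equilibrium of the $N$-fold linear market is locally stable for all $N$ and all speeds.
\end{enumerate}
If $\tau$ is not a chain, then for every sufficiently large $N$ there are speeds for which the $N$-fold linear market is unstable.
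\end{theorem}

\begin{proof}
By Theorems~\ref{global} and \ref{local}, (a) implies (b) and (c). Repeating the positions of a chain gives a chain, so (a) implies (d) by Remark~\ref{noevasion}.

Suppose that $\tau$ is not a chain. By Proposition~\ref{resonant} it is resonant. In the $N$-fold linear market, give all firms at position $i$ the speed $k_i$. Deviations which are the same for all firms at one position satisfy
\[
\dot\xi_i=-\theta k_i\Bigl(\xi_i+N\sum_j\xi_j(t-\tau_{ij})\Bigr).
\]
The characteristic roots of this system are the zeros of $\Psi$ with $\delta=1/N$ and $\kappa_i=\theta Nk_i$. This proves the last assertion, and (d) fails.

Next, fix $\delta\in(0,1)$ and $\kappa_i$ for which $\Psi$ has a zero in $\Cp$. Put $x^*=1/\delta-1$, and consider $n$ firms with
\[
p(X)=a-e^X,\qquad C_i(x)=\theta\bigl(a-(1+x^*)e^{nx^*}\bigr)x,\qquad K_i=nx^*+1 .
\]
Take $a$ so large that marginal costs and all feasible prices are positive. This market is regular. Each firm produces $x^*$ at equilibrium, with $d_i=\theta e^{nx^*}$ and $b_i=d_i/\delta$. Take $k_i=\kappa_i/b_i$, $l_i=1$, a common audit probability $q$, any number $e^*$, and
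\[
F(e)=\frac{(1-q)\sigma}{q}\,e+\frac{\eta}{2q}\,(e^2-2e^*e),
\]
so that $u_i(e)=-\eta(e-e^*)$. For small $\eta>0$ the fine is mild, and hence all firms are passive. As $\eta\to0$, we have $G_i(\lambda)\to(\delta+\lambda/\kappa_i)^{-1}$ locally uniformly on $\Cp$. The determinant of Proposition~\ref{char} thus converges to $\Psi(\lambda)\prod_i(\delta+\lambda/\kappa_i)^{-1}$. By Hurwitz's theorem the equilibrium is unstable for small $\eta$, so (b) and (c) both fail.
\end{proof}

\section{Examples}

\subsection{Linear demand}
Let $p(X)=a-bX$ and $C_i(x)=cx$ with $\theta a>c$, and let the firms have the same audit probability and speeds. Then
\[
m_i=c/\theta,\qquad s_i=\frac{a-c/\theta}{n+1},\qquad b_i=d_i=\theta b,
\]
and $h_i$ does not depend on $n$. So for every fine, (\ref{passive}) holds once $n$ is large. The equilibrium is then locally stable for all entry times.

For instance, take $a=80$, $b=10$, $c=4$, $\sigma=0.1$, $q_i=0.5$, $F(e)=2e^2$ and unit speeds. The duopoly with these data is the unstable example of \cite[Section~3]{VAI}. Writing $v=h_im_is_i=54400/(81(n+1))$, we find
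\[
\Gamma_i=(9-v)\Bigl(\frac{3929}{81}+v\Bigr)-2v,
\]
which is nonnegative exactly when $n\ge77$. With at least $77$ firms, these data therefore give a locally stable equilibrium for all entry times.

In contrast, let every firm see every rival with the same delay $T$. Deviations common to all firms give the equation $1+G_i(\lambda)\bigl(1+(n-1)e^{-\lambda T}\bigr)=0$. Put $\lambda=\mu/T$ and let $T\to\infty$. Since $G_i(0)=1$, the equation becomes $e^{\mu}=-(n-1)/2$. So for every $n\ge4$ and every fine, a sufficiently long common delay destabilizes the equilibrium.

\subsection{Large markets with an arbitrary fine}
Let $p$ be any $C^2$ function on $[0,K]$ with $p'<0$. Let $C$ satisfy $C'>0$, $C''>0$ and $C'(K)>\theta p(0)$. Divide the industry into $n$ firms with
\[
C_i(x)=C(nx)/n,\qquad K_i=K/n .
\]
Fix a common audit probability, any fine as in Section~1, and an upper bound for the ratios $l_i/k_i$.

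For large $n$ the market is regular, with $\nu_i\ge C'(K)-\theta p(0)$. The constants $\lb$, $\ub$ and $M$ can be chosen independent of $n$. We have $\us=O(1/n)$, while $\ld$ and $\ud$ are of exact order $n$. So $\eta$ and $\Lambda$ stay bounded, and all three inequalities (\ref{mild}) hold for large $n$. By Theorem~\ref{global}, there is a number of firms, independent of the entry times, beyond which every solution converges to the equilibrium.

\subsection{Examples of delay patterns}
Every $2\times2$ delay matrix is a chain, so the distinction made by Theorem~\ref{main} cannot be seen in a duopoly. Firms located along a line, with news travelling at a finite speed in each direction, also form a chain.

For $n\ge3$, the following patterns are not chains, however short the delays are.
\begin{enumerate}
\item All news passes through a central office, so that $\tau_{ij}=a_i+a_j$ for $i\ne j$, with $a_i>0$. This is Case~3 of Proposition~\ref{three}, and it includes a common delay.
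\item Each firm sees later entrants at once and all earlier entrants with one and the same lag $T>0$. The two cyclic sums of a triple are $T$ and $2T$, and this is Case~2.
\end{enumerate}
The second pattern also reduces to the model of \cite{VAI} when $n=2$. Thus it is not enough for the delays to be one-sided. They must also add up.

\section{Conclusions}

We have determined the delay matrices under which the interior equilibrium of every regular Cournot market with a mild fine is globally asymptotically stable. They are the matrices of sequential entry, up to a resetting of clocks. For them, the independence of the delay found in \cite{VAI} for a symmetric duopoly holds for any number of heterogeneous firms and from any initial condition. Every other pattern destabilizes some market of this class. Whether a pattern is harmless is therefore decided by its additive structure, and the lengths of the delays play no role.

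For the tax authority, the results separate two features of the fine. Its slope fixes the amount evaded at equilibrium, through $q_iF'(e_i^*)=(1-q_i)\sigma$. Local stability depends on the fine only through the curvature $q_iF''(e_i^*)$, and (\ref{passive}) states how much curvature is safe along a chain. Beyond that bound the order of entry matters. Among passive rivals, a firm which satisfies (\ref{ends}) but not (\ref{passive}) leaves the equilibrium locally stable when it enters first or last, and it can make the equilibrium unstable when it enters in the middle. We do not know the largest class of fines for which the global conclusion of Theorem~\ref{global} holds.

\end{document}
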